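# The Price of the Phase Under a Generative Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Random ReLU generators permit efficient phase retrieval from a number of measurements linear in the latent dimension $k$, while sparse priors appear to need quadratically many. We ask which property of a generator is responsible, and by what factor the loss of the phase increases the number of measurements for a generator with arbitrary weights. We answer in terms of the Dirichlet energy $\mathcal E$, the mean squared Frobenius norm of the normalized generator's Jacobian. Given a denoiser for the prior, and no initial guess, the factor for typical signals is $O(e^{2\mathcal E})$ if the outputs are nonnegative. For signed outputs it is $O((2-\mathcal E)^{-2})$ when $\mathcal E<2$. We prove that both laws are sharp in the exponent for low-degree polynomial estimators, until the factor reaches $k$. Thus the quadratic barrier appears at energy $2$ for signed generators, but only at energy $\frac12\log k$ for nonnegative ones. We also exhibit two Gaussian ReLU networks, differing only by signs in the output layer, that lie on opposite sides of this barrier.

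## 1 Introduction

We consider the recovery of a signal $y_0=G(x_0)\in\mathbb R^n$ from
$$b=|Ay_0+\xi|. \tag{1}$$
Here $G:\mathbb R^k\to\mathbb R^n$ is a known $L$-Lipschitz generator with $n>k$, and $x_0\sim\mathcal N(0,I_k)$. The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and $\xi\sim\mathcal N(0,\eta^2I_m)$ with $\eta\ge0$. These three random objects are independent. We scale $G$ so that $\mathbb E\|y_0\|^2=1$.

Hand, Leong and Voroninski [13] showed that for an expansive Gaussian ReLU network, the amplitude loss has a favorable landscape once $m$ is proportional to $k$, up to factors of depth and logarithms. They contrasted this with the $k^2$ barrier for $k$-sparse signals. They also remarked that the outputs of their network are nonnegative, which removes the ambiguity between $y_0$ and $-y_0$.

Their generator is at once low-dimensional, random, Lipschitz and nonnegative. *Which of these properties removes the barrier, and what does the missing phase cost for other generators?*

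**Our contribution.** Inverting $G$ may be difficult even when all of $y_0$ is observed. To isolate the difficulty due to the phase, we suppose that we have a denoiser that estimates $y_0$ from $y_0+\sigma g$, with $g$ standard Gaussian, to within $\sigma\sqrt D$. Typically $D\approx k$. Then $O(D)$ linear measurements suffice for any fixed accuracy. We call the further factor needed in (1) the *price of the phase*. It is controlled by the *Dirichlet energy*
$$\mathcal E:=\mathbb E\|\nabla G(x_0)\|_F^2\le kL^2 .$$

**Theorem 1 (Informal).** *Let $D\ge k$ and let $L$ be suitably small. A typical signal can be recovered from $O(DP)$ magnitudes, in polynomial time apart from calls to the denoiser, where*
$$P=e^{2\mathcal E}\ \text{ if } G\ge0,\qquad\qquad P=(2-\mathcal E)^{-2}\ \text{ if } \mathcal E<2 .$$
*For low-degree polynomial estimators, neither factor can be improved to $P^{1-\beta}$ for any fixed $\beta>0$, anywhere in the range $1\ll P\le k$.*

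Random weights are therefore unnecessary. The price is constant for every nonnegative generator with $kL^2=O(1)$. The reason is the Gaussian logarithmic Sobolev inequality, which forces the mean output to have norm at least $e^{-\mathcal E}$. The mean then plays the role of a reference beam in holography.

Low dimension, a small Lipschitz constant and Gaussian weights are not enough, even together. For wide Gaussian matrices $W,W'$, the network $|Wx|+|W'x|$ needs $O(k)$ magnitudes. For $|Wx|-|W'x|$, low-degree estimators need $k^{2-o(1)}$, although this network has no sign ambiguity either.

Our lower bounds assume a small amount of noise and concern polynomial estimators. They are evidence of computational hardness, not bounds on all efficient algorithms.

**Prior methodologies for general phase retrieval.** An *anchor*, meaning a vector correlated with the signal, underlies the convex programs of [3, 11]. Plug-in denoisers are used in methods such as prDeep [22]. Our algorithm combines these two ideas. The main new point is to determine how good an anchor a generator must contain.

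**Sparse phase retrieval.** Efficient methods for general $k$-sparse signals use about $k^2\log n$ measurements [6]. There is evidence for this barrier from low-degree polynomials [1] and, with noise, from reductions [21]. The barrier disappears given a sufficiently good anchor [15]. Our extremal nonnegative generators have sparse outputs, so the law $e^{2\mathcal E}$ connects the linear rate of [13] to the quadratic sparse rate. Generators with sparse outputs were used for information-theoretic lower bounds in [17].

**Related work.** The results of [13] were extended to convergence guarantees [14] and to weaker expansion assumptions [7, 8]. Asymptotic predictions appear in [2]. These works concern random weights, or deterministic conditions modeled on them.

For arbitrary weights, Hyder et al. [16] assume an exact projection and a nearby starting point. Liu, Ghosh and Scarlett [19] analyze global optima of nonconvex problems and leave practical initialization open. Closest to our work, Liu, Wang and Liu [20] assume an exact projection and a starting point with constant correlation. Citing cone-constrained PCA [10], they suggest that this assumption is mild for nonnegative generators. We prove a quantitative form of that suggestion and show that it is sharp.

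### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Let $\hat x=x/\|x\|$ and $\operatorname{dist}(z,y)=\min(\|z-y\|,\|z+y\|)$. The orthogonal projection onto $V$ is $\Pi_V$, and the rows of $A$ are $a_i$. The letters $c,C$ denote positive universal constants. We use Bernstein's inequality, nets, Gaussian concentration, and the Weyl and Davis–Kahan bounds in their standard forms [25].

## 2 Algorithm

If a unit vector $u$ is positively correlated with $y_0$, then the signs of $Au$ agree with those of $Ay_0$ more often than not. Back-projecting the magnitudes with these signs gives a weak copy of the signal in Gaussian noise. Two scalars describing this copy are unknown. We search for them on a grid, denoise each candidate, and keep the one that best fits new measurements.

Write $\mathcal D(v,\sigma)$ for the denoiser. For a target accuracy $\epsilon\in(0,1)$, let $T=\lceil\log_8(2/\epsilon)\rceil$. Each batch $(A,b)$ below consists of measurements not used before.

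**Algorithm 1 (Anchored denoising).** *Input:* a subspace $V$ of dimension $j$, a number $\rho\in(0,1]$, and $\mathcal D,D,\epsilon$.

1. If $j=1$, let $u$ be a unit vector in $V$. Otherwise take a batch of size $\lceil Cj\rho^{-4}\rceil$, and let $u$ maximize $\sum_i\mathbb 1(b_i>1)\langle a_i,u\rangle^2$ over unit vectors in $V$. Set $z=0$.
2. For $t=0,\dots,T-1$:
   - Set $r=2\cdot8^{-t}$ and $\sigma=\sigma_t=r/(400\sqrt D)$. Set $M=\lceil CD\rho^{-2}\rceil$ if $t=0$, and $M=\lceil CD\rceil$ otherwise.
   - Take a batch of size $M$, draw $g\sim\mathcal N(0,I_n)$, and compute (with $0/0=0$)
   $$h=\operatorname{diag}(\operatorname{sgn}(Au))\,(b-|Az|),\qquad v=\Pi_{u^\perp}A^\top h/\|h\| .$$
   - For all $\alpha\in\sigma\mathbb Z\cap[-r,r]$ and $\tau\in\frac{\sigma}{2\sqrt M}\mathbb Z\cap[0,\sigma/\sqrt2]$, form the candidates
   $$z+\alpha u\qquad\text{and}\qquad\mathcal D\big(\pm(z+\alpha u+\tau v)+\sqrt{\sigma^2-\tau^2}\,g,\ \sigma\big).$$
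   - Take another batch of size $M$. Replace $z$ by the candidate $z'$ minimizing $\||Az'|-b\|$, and set $u=\hat z$.
3. Return $z$.

The subspace $V$ is computed from the generator alone. Put
$$(j,\mu)=(1,\,e^{-2\mathcal E})\ \text{ if } G\ge0,\qquad\text{or}\qquad (j,\mu)=(k+1,\,1-\mathcal E/2)\ \text{ if }\mathcal E<2. \tag{2}$$
Any upper bound on $\mathcal E$ may be used in its place. Draw $\lceil jk/\mu^2\rceil$ outputs of $G$. Let $V$ be spanned by the top $j$ eigenvectors of their uncentered second moment matrix, and set $\rho=\sqrt\mu/2$.

**Remark.** With linear data $b=Ay_0+\xi$, one can start from any $u$, take $h=b-Az$, and select by $\|Az'-b\|$. Then $O(DT)$ measurements suffice, as explained at the end of Section 5.1. This is the baseline against which we measure the price.

## 3 Main Theoretical Analysis

**Denoising Condition.** Given $D\ge1$, let
$$\delta_\sigma(y)=\mathbb P_g\big(\|\mathcal D(y+\sigma g,\sigma)-y\|>\sigma\sqrt D\big).$$
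We say that the *Denoising Condition* holds with parameters $(D,\delta)$ if $\mathbb E\,\delta_\sigma(y_0)\le\delta$ whenever $\epsilon/400\le\sigma\sqrt D\le1$. The denoiser only has to work for typical signals in Gaussian noise, and need not be a projection.

**Theorem 2.** *Suppose the Denoising Condition holds and $\eta\le\epsilon/400$. Suppose also that either*

*(a) $G\ge0$ entrywise and $m\ge CD\,e^{2\mathcal E}+CDT$, or*

*(b) $\mathcal E<2$ and $m\ge C(k+D)(2-\mathcal E)^{-2}+CDT$.*

*Then Algorithm 1, with the corresponding choice in (2), returns $z$ with $\operatorname{dist}(z,y_0)\le\epsilon$ with probability at least*
$$1-C/k-Ce^{-c\mu/L^2}-CT\big(\sqrt\delta+e^{-cD}\big).$$

In case (a), the entrywise absolute value $|z|$ is within $\epsilon$ of $y_0$ itself. The proof passes through a deterministic condition on the signal.

**Anchor Condition.** We say that $y$ satisfies the *Anchor Condition* with $(V,\rho)$ if $1/2\le\|y\|\le2$ and $\|\Pi_Vy\|\ge\rho$.

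**Theorem 3.** *Fix $y_0$ satisfying the Anchor Condition with $(V,\rho)$, where $\dim V=j$, and let $\eta\le\epsilon/400$. Algorithm 1 uses $O((j-1)\rho^{-4}+D\rho^{-2}+DT)$ measurements and denoiser calls. The probability that $\operatorname{dist}(z,y_0)>\epsilon$ is at most*
$$2e^{-j}\mathbb 1(j>1)+\sum_{t<T}\Big(4\sqrt{\delta_{\sigma_t}(y_0)}+Ce^{-cD}\Big).$$

We now turn to lower bounds. An *estimator of degree $\Delta$* is a function $f(A,b)$ that is a polynomial of degree at most $\Delta$ in $A$. Its coefficients may depend arbitrarily on $b$ and $G$. We say that *degree $\Delta$ fails* if every such estimator satisfies
$$\mathbb E\|f-Y\|^2\ge0.99\,\mathbb E\|Y\|^2,$$
both for $Y=y_0$ and for the sign-invariant target $Y=y_0y_0^\top$. Failure at degrees much larger than $\log n$ is a standard form of evidence for hardness [24].

**Theorem 4.** *For each $\beta\in(0,1)$ there is a constant $C_\beta$ such that, whenever $C_\beta\le P\le k$, there are explicit generators with $n\le k^3$ of the following two kinds:*

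*(a) $G\ge0$, with $e^{2\mathcal E}\le P$, $kL^2\le C_\beta\log^2P$ and $D\le kP^\beta$;*

*(b) $G$ is signed, with $\mathcal E\le kL^2\le2-P^{-1/2}$ and $D\le Ck$.*

*Each has a polynomial-time denoiser satisfying the Denoising Condition with $(D,e^{-k})$ for every $\epsilon$. For each, degree $P^{\beta/200}$ fails whenever*
$$m\le kP^{1-\beta}\qquad\text{and}\qquad P^{-\beta/200}\le\eta\le1 .$$

When $P$ is a power of $k$, the excluded degree is polynomially large and the noise may be polynomially small.

### 3.1 Proof sketch for Theorems 2 and 4

- For $G\ge0$, the logarithmic Sobolev inequality gives $\|\mathbb Ey_0\|\ge e^{-\mathcal E}$. For $\mathcal E<2$, the affine part of $G$ carries at least $1-\mathcal E/2$ of its squared norm. Concentration then gives the Anchor Condition.
- An anchor with correlation $\rho$ turns $M$ magnitudes into a denoising problem with noise level $O(1/(\rho\sqrt M))$.
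- A cumulant expansion bounds the performance of polynomial estimators in terms of the inner product of two independent signals.
- The first law is attained by a truncated square root of a softmax. The second is attained by mixing $x$ with $xx^\top/\|x\|$. Without the phase, the latter behaves like a spiked tensor of order four [23].

## 4 Examples

### 4.1 Networks with arbitrary weights

The range of a depth-$d$ ReLU network of width at most $n$ lies in a union of $n^{O(kd)}$ subspaces of dimension $k+1$ [5]. By Lemma 5, the exact projection assumed in [16, 20] is a denoiser with $D=O(kd\log n)$. Suppose the last activation is a ReLU and $L\ll e^{-\mathcal E}$. Then $O(e^{2\mathcal E}kd\log n)$ magnitudes give any fixed accuracy, with no assumption on initialization.

Under the Weight Distribution Condition of [13] with constant $\epsilon'$, each layer is $\sqrt{1/2+\epsilon'}$-Lipschitz and multiplies squared norms by at least $1/2-\epsilon'$. Hence
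$$\mathcal E\le kL^2\le\Big(\frac{1+2\epsilon'}{1-2\epsilon'}\Big)^d,$$
which is close to $1$ when $d\epsilon'$ is small. Those networks satisfy both hypotheses of Theorem 2.

### 4.2 Two Gaussian networks

Let $n=k^5$, and let $W,W'\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices. Let $G_\pm$ be the normalizations of
$$H_\pm(x)=n^{-1/2}\big(|Wx|\pm|W'x|\big).$$
Since $|t|=\operatorname{relu}(t)+\operatorname{relu}(-t)$, these are bias-free ReLU networks with the same hidden layer.

**Theorem 5.** *Fix $\epsilon,\beta\in(0,1)$ and let $k\to\infty$. With probability $1-O(1/k)$ over the weights, both generators have $kL^2=O(1)$ and the following hold.*

*(a) For $\eta\le\epsilon/400$, polynomial-time algorithms achieve $\operatorname{dist}(z,y_0)\le\epsilon$ with probability $1-o(1)$ from $O(k)$ linear measurements for either generator, from $O(k)$ magnitudes for $G_+$, and from $O(k^2)$ magnitudes for $G_-$.*

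*(b) For $G_-$, degree $k^{\beta/200}$ fails whenever $m\le k^{2-\beta}$ and $k^{-\beta/200}\le\eta\le1$.*

The proof shows that any two outputs of $G_-$ have cosine at least $-O(1/k)$. Thus nonnegativity contributes more than the removal of the sign ambiguity.

### 4.3 Atypical signals

Let $G$ be the generator in Theorem 4(a), whose outputs are unit vectors. The map $x\mapsto G(x/\log P)$ is nonnegative, has $kL^2\le C_\beta$, and has the same range as $G$. Recovering every signal in its range is therefore at least as hard as the problem in Theorem 4(a). This is why Theorem 2 concerns typical latent codes.

## 5 Appendix

### 5.1 Full proof of Theorem 3

*Proof.* After Step 1 we have $\langle u,y\rangle\ge\rho/2$ for some $y\in\{\pm y_0\}$. This is immediate if $j=1$, and otherwise follows from Lemma 1. Also $\|z-y\|\le2$, so Lemma 2 applies to the first round.

Suppose a later round starts with $\|z-y\|\le r\le1/4$ for some $y\in\{\pm y_0\}$. Since $\|y\|\ge1/2$, we have $\langle z,y\rangle>0$ and
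$$\langle\hat z,y\rangle\ge\sqrt{\|y\|^2-r^2}>2/5 .$$
Lemma 2 therefore applies with $2/5$ in place of $\rho$. Its noise hypothesis holds because $r>\epsilon$ in every round. After $T$ rounds the error is at most $2\cdot8^{-T}\le\epsilon$. A union bound gives the stated probability. Each round has $O(\sqrt{DM})=O(M)$ candidates, which bounds the number of calls. ∎

The following two lemmas were used above.

**Lemma 1.** *If $j>1$, Step 1 gives $|\langle u,y_0\rangle|\ge\rho/2$ with probability at least $1-2e^{-j}$.*

*Proof.* The vector $u$ is a top eigenvector of $S$, the batch average of $\mathbb 1(b_i>1)(a_ia_i^\top-I)$ compressed to $V$. Let $\theta^2=\|y_0\|^2+\eta^2\in[1/4,5]$, and let $\varphi$ be the standard normal density. Conditioning on $\langle a_i,y_0\rangle+\xi_i$ gives
$$\mathbb ES=\kappa\,(\Pi_Vy_0)(\Pi_Vy_0)^\top,\qquad\kappa=2\theta^{-3}\varphi(1/\theta)\ge c .$$
Bernstein's inequality on a $1/4$-net of size $9^j$ gives $\|S-\mathbb ES\|_{\rm op}\le\kappa\rho^2/4$ with the stated probability. Then $\kappa\langle u,y_0\rangle^2\ge\kappa\|\Pi_Vy_0\|^2-\kappa\rho^2/2\ge\kappa\rho^2/2$. ∎

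**Lemma 2.** *Let $y\in\{\pm y_0\}$ have $\|y\|\le2$. Suppose a round starts with $z=\|z\|u$, $\langle u,y\rangle\ge\rho$ and $\|z-y\|\le r\le2$. Suppose $\eta\le r/400$ and $M\ge CD\rho^{-2}$. Then its output $z^+$ satisfies $\operatorname{dist}(z^+,y)\le r/8$ with probability at least $1-4\sqrt{\delta_\sigma(y_0)}-Ce^{-cD}$.*

*Proof.* Changing the sign of $\xi$ if necessary, write $b=|Ay+\xi|$. Decompose $y=\rho_*u+\gamma w$, where $\gamma\ge0$ and $w\perp u$ is a unit vector. Since $|\rho_*-\|z\||\le r$, some grid value $\alpha$ has $|\|z\|+\alpha-\rho_*|\le\sigma$.

**Some candidate is within $r/200$ of $\pm y$.** If $\gamma\le r/400$, then $z+\alpha u$ is such a candidate. Suppose $\gamma>r/400$. Gaussian integration by parts in the direction $w$ gives
$$\mathbb E\,h_i\langle a_i,w\rangle=\gamma\,\mathbb E\big[\operatorname{sgn}\langle a_i,u\rangle\operatorname{sgn}(\langle a_i,y\rangle+\xi_i)\big]=\frac{2\gamma}{\pi}\arcsin\frac{\rho_*}{\sqrt{\|y\|^2+\eta^2}}\ge\frac{\gamma\rho}4. \tag{3}$$
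Without noise, the factor multiplying $\gamma$ is the coefficient $(\pi-2\theta)/\pi$ in the matrix $\Phi$ of [13].

Since $|h_i|\le|\langle a_i,y-z\rangle+\xi_i|$, the products in (3) have subexponential norm $O(r)$. Hence, except with probability $Ce^{-cM\rho^2}$,
$$\langle h,Aw\rangle\ge M\gamma\rho/8,\qquad\|h\|\le2r\sqrt M,\qquad\|Aw\|\le2\sqrt M .$$
Condition on $(Au,Aw,\xi)$, which determines $h$, and assume these bounds. Then $v=\lambda w+g'$, where $g'$ is standard Gaussian on $\{u,w\}^\perp$ and $\lambda=\langle h,Aw\rangle/\|h\|$. We have
$$0<\lambda\le2\sqrt M,\qquad\frac\gamma\lambda\le\frac{16r}{\rho\sqrt M}\le\frac\sigma{\sqrt2}.$$
So some grid value $\tau$ has $|\tau\lambda-\gamma|\le\sigma$.

For these $\alpha,\tau$ and the correct sign, the denoiser's input is $y_0+\sigma\tilde g$ with $\tilde g$ Gaussian. On $\{u,w\}^\perp$, the vector $\tilde g$ is standard. On $\operatorname{span}(u,w)$ it is independently $\mathcal N(d,\omega I_2)$, where $\|d\|^2\le2$ and $\omega=1-\tau^2/\sigma^2\in[1/2,1]$. The second moment of its density relative to the standard Gaussian is
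$$\frac{\exp(\|d\|^2/(2-\omega))}{\omega(2-\omega)}\le\frac43e^2<16 .$$
By Cauchy–Schwarz, the denoised candidate is within $\sigma\sqrt D=r/400$ of $y_0$, except with probability $4\sqrt{\delta_\sigma(y_0)}$.

**Selection.** Let $A$ now denote the second batch. Fix a candidate $z'$, and put $s=\operatorname{dist}(z',y)$. We have
$$\big||\langle a_i,z'\rangle|-|\langle a_i,y\rangle|\big|=\min_\pm|\langle a_i,z'\pm y\rangle|,$$
which is at least $s/4$ with probability at least $0.6$. Except with probability $e^{-cM}$, this happens for at least half the rows. Together with Gaussian norm bounds, this gives
$$s/6\le M^{-1/2}\big\||Az'|-|Ay|\big\|\le2s,\qquad M^{-1/2}\|\xi\|\le2\eta .$$
These hold for all candidates at once, except with probability $CMe^{-cM}$. Comparing $z^+$ with the candidate found above yields
$$\operatorname{dist}(z^+,y)\le12\cdot\frac r{200}+24\eta\le\frac r8 .\qquad∎$$

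For linear data and $h=b-Az$, the expectation in (3) equals $\gamma$ for every $u$. The selection bounds hold for $\|A(z'-y)\|$ with $s=\|z'-y\|$. The same proof then needs only $M=O(D)$ in every round, which proves the Remark in Section 2.

### 5.2 Generators of small energy contain an anchor

For Lipschitz $F$ and the standard Gaussian measure, Gross's inequality [12] states that
$$\mathbb E[F^2\log F^2]\le2\,\mathbb E\|\nabla F\|^2\qquad\text{if }\mathbb EF^2=1 .$$
We also use the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

**Proposition 1.** *If $G\ge0$, then $\|\mathbb Ey_0\|\ge e^{-\mathcal E}$. In either case of (2), some subspace $U$ of dimension $j$ satisfies $\mathbb E\|\Pi_Uy_0\|^2\ge\mu$.*

*Proof.* Let $F\ge0$ and $\mathbb EF^2=1$. Jensen's inequality for the probability measure with density $F^2$, followed by Gross's inequality, gives
$$\log\mathbb EF=\log\mathbb E\big[F^2\cdot F^{-1}\mathbb 1(F>0)\big]\ge-\mathbb E[F^2\log F]\ge-\mathbb E\|\nabla F\|^2 .$$
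This scalar step is the classical passage from a logarithmic Sobolev inequality to a Nash-type inequality [4].

Let $q_i=\mathbb EG_i^2$ and $\mathcal E_i=\mathbb E\|\nabla G_i\|^2$, omitting coordinates that vanish identically. Apply the scalar bound to $G_i/\sqrt{q_i}$. Since $\sum_iq_i=1$, a second use of Jensen's inequality gives
$$\|\mathbb Ey_0\|^2\ge\sum_iq_ie^{-2\mathcal E_i/q_i}\ge e^{-2\mathcal E}.$$
Take $U$ to be the span of $\mathbb Ey_0$.

For signed $G$, write the Hermite expansion $G=\sum_\ell G^{(\ell)}$ and put $\alpha_\ell=\mathbb E\|G^{(\ell)}\|^2$. Then $\sum\alpha_\ell=1$ and $\sum\ell\alpha_\ell=\mathcal E$. The affine map $G^{(0)}+G^{(1)}$ takes values in a subspace $U$ of dimension $k+1$. By orthogonality, $\mathbb E\|\Pi_Uy_0\|^2\ge\alpha_0+\alpha_1\ge1-\mathcal E/2$. ∎

*Proof of Theorem 2.* We may assume $L^2\le\mu/100$, since otherwise the probability bound is vacuous for large $C$. The Poincaré inequality gives $\mathbb E\|y_0\|^4\le1+4L^2\le2$.

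Let $\Sigma=\mathbb Ey_0y_0^\top$, and let $\widehat\Sigma$ be the empirical matrix defining $V$. Then $\mathbb E\|\widehat\Sigma-\Sigma\|^2\le2\mu^2/(jk)$. By Markov's inequality and Proposition 1, with probability at least $1-32/k$,
$$\operatorname{tr}(\Pi_V\Sigma)\ge\operatorname{tr}(\Pi_U\Sigma)-2\sqrt j\,\|\widehat\Sigma-\Sigma\|\ge\mu/2 .$$

Fix such a $V$. Both $\|\Pi_VG\|$ and $\|G\|$ are $L$-Lipschitz. By the Poincaré inequality, the first has mean at least $0.7\sqrt\mu$, and the second has mean in $[0.99,1]$. Gaussian concentration gives the Anchor Condition with $\rho=\sqrt\mu/2$, except with probability $Ce^{-c\mu/L^2}$. Now apply Theorem 3 and average over $x_0$, using $\mathbb E\sqrt{\delta_{\sigma_t}(y_0)}\le\sqrt\delta$. ∎

### 5.3 A lower bound for polynomial estimators

We adapt the cumulant method of Schramm and Wein [24] to magnitudes. Let $K_q(y)$ denote the $q$th cumulant tensor of $y$.

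**Proposition 2.** *Let $y$ be a random unit vector such that, for some $s\ge1$ and $p\in[1/s,1]$,*
$$\|K_q(y)\|^2\le q^{3q}\,p\,s^{1-q}\qquad\text{for all }q\ge1. \tag{4}$$
*Let $b=|RAy+\xi|$, with fixed $R\in(0,2]$ and $\eta\in(0,1]$. Put $\vartheta=\max(p,\sqrt{mp/s})$. If $(\Delta+2)^{18}\vartheta\le\eta^2/10$, then for $h\in\{1,2\}$ every estimator of degree $\Delta$ satisfies*
$$\mathbb E\|f-y^{\otimes h}\|^2\ge1-82p .$$

*Proof.* Let $\theta^2=R^2+\eta^2$, $\omega=R/\theta$ and $\nu=1-\omega^2\ge\eta^2/5$. The vector $Z=(RAy+\xi)/\theta$ is standard Gaussian and independent of $y$, and $b=\theta|Z|$. Given $(y,Z)$, the rows of $A$ are independent, with
$$a_i\sim\mathcal N(\omega Z_iy,\ I-\omega^2yy^\top). \tag{5}$$
Write $\mathbb E_b$ for expectation given $b$, and let $Y=y^{\otimes h}$.

**Reduction to cumulants.** Let $\Lambda_\ell$ be the joint cumulant tensor, given $b$, of $Y$ and $\ell$ copies of $A$. Equivalently, for $H$ near zero,
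$$\frac{\mathbb E_b[Ye^{\langle H,A\rangle}]}{\mathbb E_b\,e^{\langle H,A\rangle}}=\sum_{\ell\ge0}\frac{\Lambda_\ell[H^{\otimes\ell}]}{\ell!}. \tag{6}$$
Clearing the denominator and comparing coefficients in $H$ shows, first for monomials and then by linearity, that
$$\mathbb E_b\langle Y,f\rangle=\sum_{\ell\le\Delta}\frac1{\ell!}\langle\Lambda_\ell,\mathbb E_b\nabla_A^\ell f\rangle .$$

The covariance in (5) is at least $\nu I$. So, given $b$, we may write $A=X+\sqrt\nu\,\Gamma$, with $\Gamma$ standard Gaussian and independent of $X$. Parseval's identity for Hermite polynomials in $\Gamma$, followed by Jensen's inequality in $X$, gives
$$\mathbb E_b\|f\|^2\ge\sum_\ell\frac{\nu^\ell}{\ell!}\|\mathbb E_b\nabla_A^\ell f\|^2 .$$
Put $S=\sum_{\ell\le\Delta}\|\Lambda_\ell\|^2/(\nu^\ell\ell!)$. Cauchy–Schwarz gives $(\mathbb E_b\langle Y,f\rangle)^2\le S\,\mathbb E_b\|f\|^2$, and hence $\mathbb E_b\|f-Y\|^2\ge1-S$. It remains to prove $\mathbb ES\le82p$.

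**Expansion of the cumulants.** Let $\zeta=\omega(Z+\mathrm iZ')$, where $Z'$ is an independent standard Gaussian vector. By (5),
$$\mathbb E[e^{\langle H,A\rangle}\mid y,Z]=e^{\|H\|^2/2}\,\mathbb E_{Z'}e^{\zeta^\top Hy}.$$
The first factor cancels in (6). We may therefore compute $\Lambda_\ell$ with $\zeta y^\top$ in place of $A$. Given $b$, the $\zeta_i$ are independent, symmetric, and independent of $y$.

The Leonov–Shiryaev formula [18] expresses a joint cumulant of products as a sum over partitions of all their factors. A partition contributes the product of the joint cumulants of its blocks. It occurs exactly when its join with the grouping into products is the one-block partition. This is an algebraic identity, so it also holds for complex variables.

Blocks mixing $\zeta$ and $y$ vanish by independence. Each remaining term thus partitions the $\ell$ factors $\zeta$ into $r$ blocks, and the $\ell+h$ factors $y$ into $v$ blocks. Singleton blocks of $\zeta$ vanish by symmetry. The $\ell$ products $\zeta y^\top$, together with $Y$ when $h=2$, supply $\ell+h-1$ edges that must connect all $r+v$ blocks. Consequently,
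$$2r\le\ell,\qquad v\le\ell+h-r. \tag{7}$$
Up to a permutation of indices, each term is a tensor product of cumulant tensors. Its norm is the product of their norms.

**Bounding the terms.** Let $\ell\ge1$ and $J=\ell+2$. By (4), (7) and $ps\ge1$, the product of the squared norms of the $y$ blocks is at most
$$J^{3(\ell+h)}(ps)^vs^{-\ell-h}\le J^{9\ell}p^{\ell+h-r}s^{-r}.$$

The $q$th cumulant tensor of $\zeta$ is diagonal. In the moment–cumulant formula, the absolute values of the coefficients sum to $\sum_{\mathcal P}(|\mathcal P|-1)!\le q^q$, where $\mathcal P$ ranges over partitions of $q$ elements. So its $i$th diagonal entry has modulus at most $q^q\,\mathbb E_b|\zeta_i|^q$. By the Hölder and Jensen inequalities, the expected product of the squared norms of the $\zeta$ blocks is at most
$$m^r\ell^{2\ell}\,\mathbb E|\zeta_1|^{2\ell}\le m^r\ell^{2\ell}2^\ell\ell!\le m^rJ^{3\ell}\ell! .$$

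There are at most $\ell!\,(\ell+2)!\le J^{3\ell}$ terms. Moreover, (7) gives
$$m^rp^{\ell+h-r}s^{-r}=p^h(mp/s)^rp^{\ell-2r}\le p\,\vartheta^\ell .$$
Hence $\mathbb E\|\Lambda_\ell\|^2\le\ell!\,p\,(J^{18}\vartheta)^\ell$. The terms with $\ell\ge1$ contribute at most $p\sum_{\ell\ge1}2^{-\ell}=p$ to $\mathbb ES$.

Finally, $\Lambda_0=\mathbb EY$. Its norm is at most $\sqrt p$ if $h=1$, and at most $\|K_2\|+\|K_1\|^2\le9p$ if $h=2$. In both cases $\|\Lambda_0\|^2\le81p$. ∎

**Lemma 3.** *Condition (4) holds in each of the following cases.*

*(i) For an independent copy $y'$, we have $\mathbb E|\langle y,y'\rangle|^q\le(q/s)^q$ for all $q$. Here $p=1/s$ and $\vartheta=\sqrt m/s$.*

*(ii) We have $y=s^{-1/2}(\phi_1,\dots,\phi_s)$, where the $\phi_i$ are i.i.d. nonnegative unit vectors with $\|\mathbb E\phi_1\|^2\le p$.*

*Proof.* For a random unit vector $y$, we have $\|\mathbb Ey^{\otimes q}\|^2=\mathbb E\langle y,y'\rangle^q$. The moment–cumulant formula therefore gives
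$$\|K_q(y)\|^2\le q^{2q}\max_{\mathcal P}\prod_{B\in\mathcal P}\mathbb E\langle y,y'\rangle^{|B|}.$$
This proves (i). In case (ii), $\langle\phi_1,\phi_2\rangle$ lies in $[0,1]$ and has mean at most $p$, so all its positive integer moments are at most $p$. Thus $\|K_q(\phi_1)\|^2\le q^{2q}p$. By independence, $\|K_q(y)\|^2=s^{1-q}\|K_q(\phi_1)\|^2$. ∎

### 5.4 Full proof of Theorem 4

We first construct a map that nearly attains equality in Proposition 1 and has sparse values. It is built from the Gibbs weights of Derrida's random energy model [9] at the critical temperature.

**Lemma 4.** *Fix $a\in(0,1/12]$. For all large $N$, there is a Lipschitz map $\psi:\mathbb R^N\to\mathbb R^{N+1}$ whose values are nonnegative unit vectors with at most $N^{3a}$ nonzero entries, and which satisfies, for standard Gaussian input,*
$$\|\mathbb E\psi\|^2\le N^{3a-1},\qquad2\,\mathbb E\|\nabla\psi\|^2\le(1+3a)\log N,\qquad\|\nabla\psi\|^2\le3\log N\ \text{ a.e.}$$

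*Proof.* Let $t=\sqrt{2\log N}$ and $\tau^2=N^{-2a+a^2/2}$. Define, entrywise,
$$w_i(x)=\frac{e^{tx_i}}{\sum_le^{tx_l}},\qquad\chi=\operatorname{relu}(\sqrt w-\tau).$$
Let $\psi$ be the normalization of $(\chi,\ \operatorname{relu}(1-a-\|\chi\|))$. This vector has norm at least $(1-a)/\sqrt2$, so $\psi$ is well defined. The vector $\chi$ has at most $\tau^{-2}\le N^{2a}$ nonzero entries, which gives the sparsity bound.

**The truncation usually removes little.** Let $t'=(1-a)t$ and $U=\sum_i\min(1,e^{t(x_i-t')})$. Each summand is at most $e^{t'(x_i-t')}$, so $\mathbb EU\le N^{2a-a^2}$. The summands are independent and lie in $[0,1]$. Chernoff's bound and the Gaussian tail estimate give, for large $N$,
$$\mathbb P\big(U>3N^{2a-a^2}\big)\le e^{-N^{2a-a^2}},\qquad\mathbb P\big(\max_ix_i<(1-a^2/4)t\big)\le e^{-N^{a^2/4}}.$$
Outside these two events, $\sum_le^{tx_l}\ge N^{2-a^2/2}$. Since $e^{tt'}=N^{2-2a}$, it follows that $w_i\le\tau^2e^{t(x_i-t')}$. Therefore
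$$\|\sqrt w-\chi\|^2=\sum_i\min(w_i,\tau^2)\le\tau^2U\le3N^{-a^2/2}<a^2 .$$
Thus the open set $\Omega=\{\|\chi\|>1-a\}$ has probability at least $1-1/N$.

**Energy.** From $\partial_l\sqrt{w_i}=\frac t2\sqrt{w_i}\,(\mathbb 1(i=l)-w_l)$ we obtain
$$\|\nabla\sqrt w\|^2=\frac{t^2}4(1-\|w\|^2)\le\frac12\log N .$$
Thresholding is $1$-Lipschitz, so $\|\nabla\psi\|^2\le\log N/(2(1-a)^2)$ a.e. on $\Omega$. Elsewhere, appending the last coordinate is $\sqrt2$-Lipschitz and the norm is at least $(1-a)/\sqrt2$, so four times this bound holds. Both gradient claims follow for large $N$, since $(1-a)^{-2}<1+3a$.

**Mean.** The first $N$ coordinates of $\psi$ sum to at most $N^a$, and have equal means by symmetry. The last coordinate vanishes on $\Omega$. Hence $\|\mathbb E\psi\|^2\le N^{2a-1}+N^{-2}\le N^{3a-1}$. ∎

**Lemma 5.** *Suppose a closed set contains $y$ and lies in a union of $Q$ subspaces of dimension $j$. Then nearest-point projection onto it has $\delta_\sigma(y)\le e^{-j}$ for all $\sigma$, with $D=C(j+\log Q)$.*

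*Proof.* The projection $z$ of $y+\sigma g$ satisfies $\|z-y\|^2\le2\sigma\langle g,z-y\rangle$. Thus $\|z-y\|\le2\sigma\max_U\|\Pi_{U+\mathbb Ry}\,g\|$, where $U$ ranges over the $Q$ subspaces. With probability at least $1-e^{-j}$, this maximum is at most $\sqrt{j+1}+\sqrt{2(j+\log Q)}$. ∎

*Proof of Theorem 4(a).* Set $a=\beta/12$, and fix $N$ and $\psi$ from Lemma 4. All estimates below are for $P$ sufficiently large in terms of $\beta$. Let $\ell$ be the largest integer such that $B=N^\ell$ satisfies $B^{1+3a}\le P$. Put $s=\lfloor k/(N\ell)\rfloor$, so that $s\ge k/(2N\ell)\ge B$. Define
$$\phi(x^1,\dots,x^\ell)=\psi(x^1)\otimes\dots\otimes\psi(x^\ell).$$
Let $G$ be $s^{-1/2}$ times the concatenation of $s$ copies of $\phi$, acting on disjoint latent coordinates. Unused coordinates are ignored. The outputs are nonnegative unit vectors of dimension $s(N+1)^\ell\le kP^2$.

Since $\psi$ has unit norm, $\|\nabla\phi\|^2=\sum_i\|\nabla\psi(x^i)\|^2$. It follows that
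$$e^{2\mathcal E}\le B^{1+3a}\le P,\qquad L^2\le\frac{3\log B}s\le\frac{C_\beta\log^2P}k .$$

Each block has at most $S=\lfloor B^{3a}\rfloor$ nonzero entries. Keeping the $S$ entries of largest magnitude in each block is the projection onto a union of at most $(N+1)^{\ell sS}$ subspaces of dimension $sS\ge k$. Lemma 5 gives $D\le CkB^{3a}\le kP^\beta$ and $\delta\le e^{-k}$.

Finally, $\|\mathbb E\phi\|^2=\|\mathbb E\psi\|^{2\ell}\le p:=B^{3a-1}$. The maximality of $\ell$ gives
$$\frac1s\le p\le NP^{-(1-3a)/(1+3a)}\le NP^{\beta/2-1}.$$
If $m\le kP^{1-\beta}$, then $mp/s\le2N^2\ell P^{-\beta/2}$, and so $\vartheta\le P^{-\beta/5}$. For the stated degree and noise, $(\Delta+2)^{18}\eta^{-2}=O(P^{\beta/10})$. Lemma 3(ii) and Proposition 2 now apply with $R=1$, and $82p\le0.01$. ∎

*Proof of Theorem 4(b).* Let $\gamma=P^{-1/2}\ge k^{-1/2}$. Set $G(0)=0$, and otherwise
$$G(x)=k^{-1/2}\Big(\sqrt\gamma\,x,\ \sqrt{1-\gamma}\,\frac{xx^\top}{\|x\|}\Big).$$
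Then $\|G(x)\|^2=\|x\|^2/k$. For $v\perp x$, the derivative of $xx^\top/\|x\|$ in the direction $\alpha\hat x+v$ has squared norm $\alpha^2+2\|v\|^2$. Hence $kL^2\le2-\gamma$.

The denoiser keeps the vector part and replaces the matrix part by its best rank-one approximation. If $g_1,g_2$ are the two parts of the noise, the error is at most $\sigma\|g_1\|+2\sqrt2\,\sigma\|g_2\|_{\rm op}$. This is $O(\sigma\sqrt k)$ with probability at least $1-e^{-k}$.

The norm $R=\|y_0\|$ is independent of $y=\hat y_0$. Two independent signals satisfy $\langle y,y'\rangle=\gamma X+(1-\gamma)X^2$, where $X$ is the inner product of two independent uniform unit vectors in $\mathbb R^k$. We have
$$\mathbb EX^{2q}\le(2q-1)!!/k^q\le(q/k)^q. \tag{8}$$
So the $L^q$ norm of $\langle y,y'\rangle$ is at most $\gamma\sqrt{q/k}+q/k\le2q/\sqrt{kP}$. Lemma 3(i) applies with $s=\sqrt{kP}/2$, and $\vartheta\le2P^{-\beta/2}$.

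Apply Proposition 2 conditionally on each value $R\le2$. It gives
$$\mathbb E\|f-y_0^{\otimes h}\|^2\ge(1-82/s)\,\mathbb E[R^{2h}\mathbb 1(R\le2)]\ge0.99\,\mathbb ER^{2h}, \tag{9}$$
because $k\ge P$ is large. ∎

### 5.5 Full proof of Theorem 5

*Proof.* Each property of the weights below holds with probability $1-O(1/k)$.

**Geometry.** We have $\|W\|_{\rm op},\|W'\|_{\rm op}\le2\sqrt n$, so $H_\pm$ is $4$-Lipschitz. Apply Bernstein's inequality to pairs from a $1/k$-net of the sphere. Since $n/k^2\gg k\log k$, the inner product $\langle H_\pm(x),H_\pm(x')\rangle$ is within $O(1/k)$ of its expectation, uniformly over unit $x,x'$.

When $x=x'$, this expectation is $2\pm4/\pi$. For $H_-$ it equals $2\operatorname{Cov}(|\langle w,x\rangle|,|\langle w,x'\rangle|)$, with $w$ standard Gaussian. This lies in $[0,2\langle x,x'\rangle^2]$, because the absolute value has only even Hermite components and variance less than $1$. Consequently $G_\pm(x)=H_\pm(x/\lambda_\pm)$ with $\lambda_\pm\asymp\sqrt k$, and $kL^2=O(1)$. Moreover,
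$$\|G_\pm(x)\|=\frac{\|x\|}{\sqrt k}\,\kappa_\pm(\hat x),\qquad\kappa_\pm=1+O(1/k)\ \text{ uniformly}. \tag{10}$$

**A denoiser.** Let $w_i$ be the rows of $W$, and define
$$\mathcal Mv=\sqrt{\frac\pi{2n}}\sum_iv_i(w_iw_i^\top-I).$$
On symmetric matrices, $\mathcal M\mathcal M^*$ has mean $\pi\,\mathrm{Id}$. Its mean squared Frobenius deviation is $O(k^4/n)=O(1/k)$. Hence $\|\mathcal M\|_{\rm op}\le3$ as a map into the Frobenius norm. For unit $z$, the Gaussian variable $z^\top(\mathcal Mg)z$ then has variance at most $9$. A net gives $\|\mathcal Mg\|_{\rm op}\le C\sqrt k$ with probability at least $1-e^{-k}$ over $g$.

For unit $x$, the matrix $\mathcal MH_\pm(x)$ is an average of $n$ i.i.d. matrices with mean $xx^\top$ and mean squared norm $O(k^2)$. Its mean squared deviation is thus $O(k^{-3})$. Markov's inequality, first over the weights and then over $x_0$, gives
$$\mathbb P_{x_0}\big(\|\mathcal MH_\pm(\hat x_0)-\hat x_0\hat x_0^\top\|>k^{-1/2}\big)\le1/k. \tag{11}$$

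Let $x'=x_0/\lambda_\pm$, which has norm of order one except with probability $e^{-ck}$. For $\sigma\ge1/k$, with probability $1-O(1/k)$,
$$\big\|\mathcal M(y_0+\sigma g)-x'x'^\top/\|x'\|\big\|_{\rm op}\le C\sigma\sqrt k .$$
By the Weyl and Davis–Kahan bounds, the top eigenpair $(\theta,v)$ of $\mathcal M(y_0+\sigma g)$ satisfies $\operatorname{dist}(\theta v,x')\le C\sigma\sqrt k$. Since $H_\pm$ is even and Lipschitz, returning $H_\pm(\theta v)$ satisfies the Denoising Condition with $D=O(k)$ and $\delta=O(1/k)$.

**Upper bounds.** The Remark in Section 2 gives the claim for linear measurements, and Theorem 2(a) gives the claim for $G_+$. For $G_-$, let $V$ be a subspace of dimension $k^2$ containing $(\ker\mathcal M)^\perp$. By (11), $\|\Pi_Vy_0\|\ge\|\mathcal My_0\|/3\ge c$ with probability $1-O(1/k)$. Together with (10), this gives the Anchor Condition. Theorem 3 then applies with $O(k^2)$ measurements.

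**Lower bound.** Consider $G_-$, and condition on $R=\|y_0\|\le2$. By (10), the density of $\hat x_0$ relative to the uniform measure is proportional to
$$\kappa_-^{-k}\exp\big(-kR^2/(2\kappa_-^2)\big).$$
Since $\kappa_-=1+O(1/k)$, this density is bounded by a universal constant.

Two normalized signals satisfy $|\langle y,y'\rangle|\le C(\langle\hat x_0,\hat x_0'\rangle^2+1/k)$. By (8), Lemma 3(i) holds conditionally with $s=ck$. For $m\le k^{2-\beta}$, we have $\vartheta=O(k^{-\beta/2})$, so Proposition 2 applies at the stated degree and noise. Averaging over $R$ as in (9) completes the proof. ∎
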